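# On the Global Minimizers of Sphere-Constrained Blind Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deblurring seeks a kernel $a_0$ and a sharp image from their convolution. A well-known formulation penalizes the $\ell^1$ norm of the image gradient and places the kernel on the unit sphere. Its theory treats the gradient as a set of independent spikes, whereas the gradient of an image lies along curves. We ask whether the true kernel is then the global minimizer. For large piecewise smooth images and small regularization, the answer is governed by an explicit inequality between the angular energy of the kernel and the orientation distribution of the edges. The inequality is necessary for recovery, and under a balance condition it is also sufficient. For example, with isotropic edges and an isotropic penalty, an elliptical Gaussian blur is recovered if and only if its aspect ratio is at most $\gamma_*\approx1.5567$. Thin straight motion blurs are missed, even with nonnegativity and support constraints. Finally, we give a normalization, computed from the blurred image, that recovers every nonnegative, compactly supported Lipschitz kernel as soon as the image has one curved edge.

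## 1 Introduction

In blind deblurring one observes the convolution of a sharp image with a short kernel $a_0$, and knows neither. Variational methods look for the explanation of the data whose image has the sparsest gradient. A scalar can be moved freely between the two factors, so the kernel must be normalized. Two choices are common.

***The simplex.*** Requiring the kernel to be nonnegative with unit mass is physically natural. However, the no-blur explanation then costs no more than the truth [LWDF09, BVG13, PF14].

***The sphere.*** Requiring unit $\ell^2$ norm penalizes the no-blur explanation [WZ14]. Zhang, Lau, Kuo, Cheung, Pasupathy and Wright [ZLK+19] analyzed a surrogate of the resulting objective for a single spike, and applied the formulation successfully to photographs. Jin, Roth and Favaro [JRF18] obtained strong experimental results with this normalization, supported by a comparison of the true and no-blur explanations. The sphere is now regarded as a way of making the true pair a global solution; see [ZLWS22, Section 2.2].

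The strongest recovery theorems we know of on the sphere [ZKW18, KLZW19] concern surrogate objectives and independent Bernoulli–Gaussian spikes. They also require nearly orthogonal shifts of the kernel, which excludes Gaussian blur. The authors of [KLZW19] single out the unsimplified objective as the main theoretical challenge. The convex method of [SD21] uses the same spike model and needs an initial guess. For deterministic edges, [PF14] shows that an alternating scheme recovers a three-pixel blur of a one-dimensional step. These results leave a basic question open:

*When the sparse signal is the gradient of an image, does the sphere make the true kernel the global minimizer?*

Edges do contain enough information. A blurred edge displays a Radon projection of the kernel, and one can invert these projections directly [CPHF11]. Edges are also known to make the image spectrum depend on direction [GF12]. The issue is whether the optimization problem selects the right kernel.

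We answer this question for the unsimplified objective, with no randomness in the image and no incoherence assumption on the kernel. To our knowledge, this gives the first global recovery theorem for this formulation on images, and the first sharp threshold for its failure there.

Section 2 sets up the model and states the recovery and failure results. Section 3 modifies the constraint so that the failure disappears, and Section 4 discusses limitations. All proofs are in the appendices.

Directions are angles $\theta$ modulo $\pi$, and $n_\theta=(\cos\theta,\sin\theta)$. We write $\hat a(\xi)=\int a(z)e^{-i\xi\cdot z}dz$. The projection $a_\theta$ is the pushforward of $a(z)\,dz$ under $z\mapsto n_\theta\cdot z$, so its Fourier transform is $t\mapsto\hat a(tn_\theta)$. Length measure is denoted by $\mathcal H^1$.

## 2 Edges and Global Geometry

The sharp image $f$ is piecewise smooth, in the sense that
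$$\nabla f=g\,dz+J\nu\,\mathcal H^1|_\Gamma,\qquad g\in L^2(\mathbb R^2;\mathbb R^2).$$
Here $\Gamma$ is a finite union of compact embedded $C^1$ arcs that meet only at endpoints. The unit normal $\nu$ and the jump $J\not\equiv0$ are continuous on each arc. The true kernel satisfies $\|a_0\|_2=1$, $\int a_0\ne0$ and $\int|z||a_0|<\infty$.

To make the kernel short relative to the image, we blur the enlarged image $f(\cdot/R)$. The observed gradient is
$$\nabla y=a_0*X_R+e,\qquad X_R=(J\nu)(\cdot/R)\,\mathcal H^1|_{R\Gamma},$$
where $e$ collects the blurred smooth part and any noise. We study the continuous form of the objective in [ZLK+19, Section 4.1]:
$$\varphi(a)=\inf_x\ \tfrac12\|\nabla y-a*x\|_2^2+\lambda\|x\|.\tag{2.1}$$
The infimum is over finite $\mathbb R^2$-valued measures, and $\|x\|$ is the total variation with respect to a fixed norm $|\cdot|_*$ on $\mathbb R^2$. The $\ell^1$ norm gives the penalty of [ZLK+19], and the Euclidean norm gives its isotropic version.

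All limits are taken along an arbitrary sequence of problems with
$$\lambda\to0,\qquad \lambda R\to\infty,\qquad \|e\|_2^2=o(\lambda R).\tag{2.2}$$
The blurred smooth part has $L^2$ norm at most $\|a_0\|_1\|g\|_2$, so the last condition restricts only the noise.

Fix any $B>\int|z||a_0|$ and define the sphere of short kernels
$$\mathbb S=\Big\{a:\ \|a\|_2=1,\ \int|z||a(z)|\,dz\le B\Big\}.$$
Its nonnegative members form $\mathbb S_+$. For a compact window $W$, let $\mathbb S_+(W)$ be the set of nonnegative unit-norm kernels supported in $W$. We take $B$ large enough that this set lies in $\mathbb S$. The distance to the signed shifts of the truth is
$$\operatorname{dist}(a)=\inf_{z_0,\pm}\|a\pm a_0(\cdot-z_0)\|_2 .$$

- The kernel $a_0$ is **recovered** if $\operatorname{dist}(a)\to0$ for every sequence in $\mathbb S$ with $\varphi(a)\le(1+o(1))\varphi(a_0)$. This covers the global minimizers over any subset of $\mathbb S$ containing $a_0$.
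- It is **missed over** $\mathcal A\subset\mathbb S$ if there are a fixed $a'\in\mathcal A$ and $\delta>0$ such that, eventually, $\varphi(a')\le(1-\delta)\varphi(a)$ for all $a\in\mathbb S$ with $\operatorname{dist}(a)\le\delta$. Global minimizers over $\mathcal A$ then stay away from every signed shift of $a_0$.

### 2.1 Edge Orientations and Kernel Energy

Let $V=\int_\Gamma|J\nu|_*\,d\mathcal H^1$. The *orientation distribution* $L$ is the law of the direction of $\nu$ under the probability measure $V^{-1}|J\nu|_*\mathcal H^1|_\Gamma$. Let $\ell$ be the density of its absolutely continuous part.

The *angular energy* of a kernel is
$$E_a(\theta)=\frac1{4\pi^2}\int_{\mathbb R}|t|\,|\hat a(tn_\theta)|^2dt,\qquad\text{so that}\quad\int_0^\pi E_a\,d\theta=\|a\|_2^2 .$$
We put $E=E_{a_0}$ and
$$Q(\theta)=\sup_{s\in\mathbb R}\ \frac1{4\pi^2}\int_{\mathbb R}|t|\,|\hat a_0(tn_\theta)|^2\sin^2(st)\,dt .$$
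Since $\hat a_0(0)\neq0$, we have $E>0$. Wherever $E$ is finite, the quantity under the supremum is continuous in $s$, is smaller than $E$, and tends to $E/2$ as $|s|\to\infty$. Hence
$$E/2\le Q<E.\tag{2.3}$$

### 2.2 Global Geometry on the Sphere

**Theorem 2.1.**

*(a) If $Q>\ell$ on a set of positive Lebesgue measure, then $a_0$ is missed over $\mathbb S$. The competitor $a'$ can be chosen arbitrarily close to $a_0$.*

*(b) If $Q\le\ell$ almost everywhere and*
$$\int_0^\pi\min\Big\{2E,\ \frac{\ell^2}{Q},\ \ell\sqrt{\frac EQ}\Big\}\,d\theta\ \ge\ 1,\tag{2.4}$$
*then $a_0$ is recovered.*

*In particular, whenever $L\le 2E\,d\theta$,*
$$a_0\text{ is recovered}\iff Q\le\ell\ \text{ almost everywhere}.$$
*For arbitrary $L$, the condition $\sqrt{QE}\le\ell$ almost everywhere is sufficient. By (2.3), this is within a factor $\sqrt2$ of the necessary condition.*

**Proof.** See Appendix B. ∎

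The theorem compares two effects of attenuating the kernel at frequencies in direction $\theta$. The norm of the kernel falls, so the sphere rewards the change, at a rate of up to $Q(\theta)$. Edges with normal $n_\theta$ must be oversharpened to compensate, and the penalty charges for this at rate $\ell(\theta)$. Part (b) shows that this first-order comparison also rules out all distant competitors.

The threshold is explicit for elliptical blurs. We say the edges are *isotropic* if the direction of $\nu$ is uniform under $|J|\mathcal H^1|_\Gamma$, as for an image made of discs.

**Corollary 2.2.** *Suppose the edges are isotropic and $|\cdot|_*$ is Euclidean. Let*
$$a_0(z)=k(\gamma^{-1/2}z_1,\gamma^{1/2}z_2),\qquad\gamma\ge1,$$
*where $k$ is radial. Let $\alpha_k\in[\frac12,1)$ be the constant value of $Q/E$ for $k$. Then $a_0$ is recovered if $\gamma\le1/\alpha_k$, and is missed over $\mathbb S$ otherwise.*

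*For Gaussian $k$, the threshold over both $\mathbb S$ and $\mathbb S_+$ is*
$$\gamma_*=\Big(\max_{s>0}\ se^{-s^2}\int_0^se^{t^2}dt\Big)^{-1}\approx1.5567 .$$
*If $|\cdot|_*$ is the $\ell^1$ norm, all these thresholds are multiplied by $\pi/4$.*

**Proof.** See Appendix C. ∎

Thus, in the isotropic setting, every round blur is recovered, and no elliptical blur of aspect ratio above two is recovered.

### 2.3 Global Geometry on the Nonnegative Sphere

The deblurring experiments of [ZLK+19] constrain the kernel to be nonnegative and supported in a window. Recovery passes to this smaller set automatically. The next result shows that the failures also persist.

**Theorem 2.3.**

*(a) Suppose the edges are isotropic and $|\cdot|_*$ is Euclidean. In Corollary 2.2, let $k$ be a Gaussian restricted to the disc of radius $K$ and renormalized. Let $W$ be the support of $a_0$ dilated by three. For fixed $\gamma$ and all sufficiently large $K$, the kernel is recovered if $\gamma<\gamma_*$, and is missed over $\mathbb S_+(W)$ if $\gamma>\gamma_*$.*

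*(b) Let $W$ be a centered square with sides parallel to the axes. Let $k\ge0$ be continuous, of unit norm, and supported in the interior of $W$. For any image with $L(\{\pi/2\})=0$, the kernel*
$$a_0(z)=\sqrt\gamma\,k(z_1,\gamma z_2)$$
*is missed over $\mathbb S_+(W)$ for all sufficiently large $\gamma$.*

**Proof.** See Appendix C. ∎

Part (b) models a thin horizontal motion blur. Its hypothesis on the image only excludes a positive length of exactly horizontal edge.

## 3 Generalizations: Matching the Constraint to the Edges

The sphere adds the angular energies with equal weights, while the penalty weights directions by $L$. We remove this mismatch by using a geometric mean with the weights $L$.

These weights can be estimated from the data. Let $\rho$ be a smooth, compactly supported probability density and $\rho_\sigma=\sigma^{-2}\rho(\cdot/\sigma)$. Set $\sigma=\lambda^{-1/2}$ and $Z=\rho_\sigma*\nabla y$. Let $\widehat L$ be the law of the direction of $Z(z)$ under the probability measure proportional to $(|Z(z)|_*-\lambda)_+\,dz$. Define
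$$\mathcal G(a)=\exp\Big(\tfrac12\int\log E_a\,d\widehat L\Big).$$
This function is homogeneous of degree one, so we may normalize kernels by $\mathcal G(a)=1$.

**Theorem 3.1.** *Let $\mathcal A$ consist of the kernels in $\mathbb S_+(W)$ with Lipschitz constant at most $\Lambda$ on $\mathbb R^2$, and let $a_0\in\mathcal A$. Suppose $L$ has infinite support. Then every sequence $a\in\mathcal A$ with*
$$\varphi\big(a/\mathcal G(a)\big)\le(1+o(1))\,\varphi\big(a_0/\mathcal G(a_0)\big)$$
*satisfies $\operatorname{dist}(a)\to0$.*

**Proof.** See Appendix D. ∎

A single curved edge gives $L$ infinite support. No relation between the kernel and the image is required.

## 4 Discussions

For images, the success of the sphere depends on how the energy of the kernel is distributed among directions. This obstruction has no counterpart for isolated edges in one dimension, where there is only one direction.

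Our results are asymptotic and give no rate of convergence. They describe global minimizers, and do not show that a descent method finds them. When (2.4) fails, the necessary and sufficient conditions differ by a factor of at most $\sqrt2$, and we do not know the exact boundary. We also do not determine the exact boundary for a general nonnegative kernel in a tight window. The normalization of Section 3 has not been tested numerically.

## Appendix A. Notations and the Limiting Objective

Every $a\in\mathbb S$ satisfies $\|a\|_1\le\sqrt\pi+B$ and $\int_{|z|>r}|a|\le B/r$. Every sequence in $\mathbb S$ has a subsequence converging weakly in $L^2$, and the limit satisfies $\|a\|_2\le1$ and $\int|z||a|\le B$. Taking $x=X_R$ in (2.1) gives
$$\varphi(a_0)\le(1+o(1))\lambda RV.\tag{A.1}$$

**Cost of one edge.** For $\eta\in C_c(\mathbb R)$, put
$$T_a\eta(v,s)=\int a(z)\,\eta(v\cdot z+s)\,dz .$$
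This is continuous in $v$, uniformly in $s$. Define
$$N_\theta(a)=\sup\Big\{T_{a_0}\eta(n_\theta,0):\ \sup_s|T_a\eta(n_\theta,s)|<1\Big\},\qquad \Phi(a)=\int N_\theta(a)\,dL(\theta).$$
The function $\theta\mapsto N_\theta(a)\in(0,\infty]$ is lower semicontinuous. Moreover,
$$N_\theta(a)=\min\{\|w\|:\ w\text{ a finite signed measure on }\mathbb R,\ w*a_\theta=(a_0)_\theta\},\tag{A.2}$$
with $\min\emptyset=\infty$.

Indeed, the constraint on $w$ says that $\int T_a\eta(n_\theta,s)\,dw(s)=T_{a_0}\eta(n_\theta,0)$ for all $\eta$, which implies $\|w\|\ge N_\theta(a)$. Conversely, if $N_\theta(a)<\infty$, then $T_a\eta(n_\theta,\cdot)\mapsto T_{a_0}\eta(n_\theta,0)$ is a well-defined functional of norm $N_\theta(a)$ on a subspace of $C_0(\mathbb R)$. The Hahn–Banach and Riesz theorems supply $w$.

The next lemma uses the standard device of localized dual test fields.

**Lemma A.1 (Lower bound).** *If $a_j\in\mathbb S$ converges weakly to $a$ along a sequence (2.2), then*
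$$\liminf\frac{\varphi(a_j)}{\lambda RV}\ge\Phi(a).$$

**Proof.** Let $\Gamma^\circ$ be the set of points of $\Gamma$ that are not endpoints and where $J\ne0$. Fix $M\in C_c(\Gamma^\circ)$ with $0\le M<|J\nu|_*N_\nu(a)$ on $\Gamma^\circ$, where $N_\nu$ refers to the direction of $\nu$. By lower semicontinuity, the supremum of $\int M\,d\mathcal H^1$ over such $M$ is $V\Phi(a)$.

*Local test functions.* Given $q_0\in\Gamma^\circ$, choose $\omega\in\mathbb R^2$ of dual norm one with $\omega\cdot J\nu=|J\nu|_*$ at $q_0$. In a small disc $U$ around $q_0$, the set $\Gamma$ is a $C^1$ graph contained in $\Gamma^\circ$. Thus $\Gamma\cap U=\{d=0\}$ for a $C^1$ function $d$ with $\nabla d\neq0$ and $\nabla d(q_0)=\nu(q_0)$. By the definition of $N$ and continuity, we can choose $\eta$ and shrink $U$ so that
$$\sup_{q\in U,\,s}|T_a\eta(\nabla d(q),s)|<1,\qquad (\omega\cdot J\nu)\,T_{a_0}\eta(\nabla d,0)\ge M\ \text{ on }\Gamma\cap U.\tag{A.3}$$

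*The test field.* Cover $\operatorname{supp}M$ by finitely many such discs $U_i$. Take $\chi_i\in C_c(U_i)$ with $\chi_i\ge0$, $\sum\chi_i\le1$, and $\sum\chi_i=1$ on $\operatorname{supp}M$. Set
$$\zeta(z)=\sum_i\chi_i(z/R)\,\eta_i\big(Rd_i(z/R)\big)\,\omega_i .$$
This field is bounded and is supported on a set of area $O(R)$. Hence $\|\zeta\|_2^2=O(R)$.

Uniformly in $b\in\mathbb S$ and $q\in\mathbb R^2$,
$$\int b(z)\zeta(Rq+z)\,dz=\sum_i\chi_i(q)\,T_b\eta_i\big(\nabla d_i(q),Rd_i(q)\big)\,\omega_i+o(1).\tag{A.4}$$
To see this, fix $r$. For $|z|\le r$ and $q$ near $\operatorname{supp}\chi_i$, we have uniformly
$$\chi_i(q+z/R)=\chi_i(q)+o(1),\qquad Rd_i(q+z/R)=Rd_i(q)+\nabla d_i(q)\cdot z+o(1).$$
The region $|z|>r$ contributes $O(B/r)$ to either side. Letting $r\to\infty$ proves (A.4).

*Feasibility.* The functions $z\mapsto\eta_i(v\cdot z+s)$, with $v$ bounded and $s$ arbitrary, form a precompact set in $L^2$ of each disc. Weak convergence and the tail bound therefore give $T_{a_j}\eta_i\to T_a\eta_i$ uniformly in such $(v,s)$. By (A.3) and (A.4), for large $j$ the field $\int a_j(z)\zeta(\cdot+z)\,dz$ has dual norm at most one everywhere. Thus $\langle\zeta,a_j*x\rangle\le\|x\|$ for every $x$.

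*Value.* Apply $\frac12\|u\|_2^2\ge\lambda\langle\zeta,u\rangle-\frac12\lambda^2\|\zeta\|_2^2$ to $u=\nabla y-a_j*x$. This gives
$$\varphi(a_j)\ge\lambda\langle\zeta,a_0*X_R\rangle-\lambda\|\zeta\|_2\|e\|_2-\tfrac12\lambda^2\|\zeta\|_2^2 .$$
The last two terms are $o(\lambda R)$ by (2.2). Using (A.4) with $b=a_0$ and $q\in\Gamma$, and then (A.3), we get
$$\langle\zeta,a_0*X_R\rangle\ge R\int M\,d\mathcal H^1-o(R).$$
Taking the supremum over $M$ completes the proof. ∎

The following first-order test is similar in spirit to local identifiability conditions in dictionary learning [WY15].

**Lemma A.2 (Descent).** *Suppose $\int(1+|z|)|h|<\infty$ and*
$$\langle a_0,h*a_0\rangle>\int\|h_\theta\|_1\,dL(\theta).\tag{A.5}$$
*For all small $\varepsilon>0$, the kernel*
$$a'=\frac{a_0-\varepsilon h*a_0}{\|a_0-\varepsilon h*a_0\|_2}$$
*lies in $\mathbb S$, and $a_0$ is missed over every subset of $\mathbb S$ containing $a'$.*

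**Proof.** We first show that
$$\limsup\frac{\|h*X_R\|}{RV}\le\int\|h_\theta\|_1\,dL.\tag{A.6}$$
Both sides are $1$-Lipschitz in $h\in L^1$, so we may assume $h\in C_c$. Cut $R\Gamma$ into $O(R/T)$ arcs of a fixed length $T$, leaving a remainder of length $O(T)$. Replace each arc by a tangent segment of length $T$ with constant $J\nu$. After convolution with $h$, this changes the contribution of each arc by $o(1)$ in $L^1$, uniformly over the arcs.

For a segment with normal $n_\theta$, the convolution of its length measure with $h$ has cross-section $h_\theta$, except within a bounded distance of the endpoints. Its $L^1$ norm is therefore at most $T\|h_\theta\|_1+C_h$. Since $\|h_\theta\|_1$ is continuous in $\theta$, summing and letting $R\to\infty$ and then $T\to\infty$ gives (A.6).

Now let $w=\sum_{n\ge0}\varepsilon^nh^{*n}$, where $h^{*0}=\delta_0$, and take
$$x=\|a_0-\varepsilon h*a_0\|_2\;w*X_R .$$
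Then $a'*x=a_0*X_R$, so by (A.6),
$$\limsup\frac{\varphi(a')}{\lambda RV}\le1-\varepsilon\langle a_0,h*a_0\rangle+\varepsilon\int\|h_\theta\|_1\,dL+O(\varepsilon^2)<1 .$$
The first moment of $|a'|$ tends to that of $|a_0|$ as $\varepsilon\to0$, so $a'\in\mathbb S$.

Suppose no $\delta$ works in the definition of "missed". Along a subsequence of problems there are then $a_j\in\mathbb S$ with $\operatorname{dist}(a_j)\to0$ and $\limsup\varphi(a_j)/(\lambda RV)<1$. The moment bound keeps the approximating shifts bounded, so a further subsequence converges to a signed shift $a$ of $a_0$. For this $a$, every $w$ in (A.2) has total mass $\pm1$. Hence $\Phi(a)\ge1$, contradicting Lemma A.1. ∎

**Lemma A.3 (One direction).** *Let $b\in L^2$ satisfy $\int|z||b|<\infty$ and $\int b=\int a_0$. Suppose $E(\theta)$ and $u=N_\theta(b)$ are finite. Then $u\ge1$ and, at $\theta$,*
$$E_b\ge\frac{E}{1+(Q/E)(u^2-1)}.\tag{A.7}$$
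*If $u=1$ and $E_b=E$ at $\theta$, then $\hat a_0(\xi)=e^{-i\xi\cdot z_0}\hat b(\xi)$ on the line $\mathbb Rn_\theta$, where*
$$z_0=\frac{\int z\,(a_0-b)\,dz}{\int a_0}.$$

**Proof.** Let $w$ attain the minimum in (A.2). It has total mass one, so $u\ge1$. Write $w=(1+m)P-mP'$, where $P,P'$ are probability measures and $u=1+2m$. Then $\hat w(t)$ is the average of $(1+m)e^{-its}-me^{-its'}$ under $P\otimes P'$. By Jensen's inequality and $4m(1+m)=u^2-1$,
$$|\hat w(t)|^2\le1+(u^2-1)\iint\sin^2\frac{t(s-s')}2\,dP(s)\,dP'(s').$$
Integrating gives
$$\frac1{4\pi^2}\int|t|\,|\hat a_0(tn_\theta)|^2|\hat w(t)|^2dt\le E+(u^2-1)Q .$$
On the line we have $|\hat a_0|^2=|\hat b|\cdot|\hat a_0\hat w|$. Cauchy–Schwarz now yields $E^2\le E_b\,(E+(u^2-1)Q)$, which is (A.7).

If $u=1$, then $w$ is a probability measure. If also $E_b=E$, then $|\hat w(t)|=1$ wherever $\hat b(tn_\theta)\ne0$, and in particular near $t=0$. So $w$ is a point mass. Comparing first moments places it at $n_\theta\cdot z_0$. ∎

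## Appendix B. Proof of Theorem 2.1

**Part (a).** Let $Q_{s,\kappa}$ be the quantity under the supremum defining $Q$, with an extra factor $e^{-\kappa t^2}$ in the integrand. Then $Q$ is the supremum of $Q_{s,\kappa}$ over rational $s$ and rational $\kappa>0$. So some $Q_{s,\kappa}$ exceeds $\ell$ on a set of positive measure.

Remove from this set a Lebesgue null set carrying the singular part of $L$. Approximating the indicator of what remains in $L^1(Q_{s,\kappa}\,d\theta+L)$, we find a smooth $\pi$-periodic function $m\ge0$ with
$$\int m\,Q_{s,\kappa}\,d\theta>\int m\,dL .$$
Define $h$ by
$$\hat h(tn_\theta)=m(\theta)\,e^{-\kappa t^2}\sin^2(st).$$
This function is real and even. It vanishes to second order at the origin and has bounded, rapidly decaying derivatives up to order two, so it belongs to $H^2(\mathbb R^2)$. Thus $(1+|z|^2)h\in L^2$, and $h\in L^1$ by Cauchy–Schwarz.

The projection $h_\theta$ is the convolution of a Gaussian probability density with
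$$m(\theta)\big(\tfrac12\delta_0-\tfrac14\delta_{2s}-\tfrac14\delta_{-2s}\big).$$
Therefore $\|h_\theta\|_1\le m(\theta)$. By Plancherel, $\langle a_0,h*a_0\rangle=\int mQ_{s,\kappa}\,d\theta$, so (A.5) holds. Both sides of (A.5) are continuous in $h\in L^1$, so it also holds for some $h\in C_c$. Lemma A.2 applies.

**Part (b).** Take a sequence in $\mathbb S$ whose objective values are at most $(1+o(1))\varphi(a_0)$, and let $a$ be any weak subsequential limit. By (A.1) and Lemma A.1,
$$\|a\|_2\le1,\qquad\Phi(a)\le1 .$$
Since (A.2) is feasible for some $\theta$, we have $\int a\ne0$. Let $b$ be the multiple of $a$ with $\int b=\int a_0$, and put $u(\theta)=N_\theta(b)\ge1$. By homogeneity,
$$\|b\|_2\int u\,dL=\|a\|_2\,\Phi(a)\le1.\tag{B.1}$$
Since $\ell\ge Q>0$, the function $u$ is finite almost everywhere.

*A comparison density.* The integrand in (2.4) is at least $Q$, and $\int Q<1$. A suitable convex combination of that integrand and $Q$ is therefore a probability density $p$ with
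$$Q\le p\le\min\{2E,\ \ell^2/Q,\ \ell\sqrt{E/Q}\}.$$
Put
$$r=E/p,\qquad\beta=\min\{1,\ell/p\},\qquad v=1+\beta(u-1).$$
By (2.3), $r\in[\frac12,2]$. The bounds on $p$ give $Q\le\beta^2\min\{E,p\}$, as one checks separately for $\beta=1$ and $\beta=\ell/p$. Also $\beta^2(u^2-1)\le v^2-1$. Consequently
$$\frac QE(u^2-1)\le\min\{1,1/r\}\,(v^2-1).\tag{B.2}$$
This inequality is strict when $u>1$ and $r\le1$. For $\beta=1$ strictness follows from $Q<E$, and for $\beta<1$ it follows from $\beta^2(u^2-1)<v^2-1$.

Define $\tau>0$ by $1/\tau=\int vp\,d\theta$. Since $\beta p\le\ell$,
$$\frac1\tau\le1+\int(u-1)\ell\,d\theta\le\int u\,dL.\tag{B.3}$$

*Summing over directions.* Let $F$ and $\mu$ be as in Lemma E.1. By (A.7), (B.2) and that lemma,
$$E_b\ge p\,F(r,v)\ge p\,\big(3\tau^2-2\tau^3v+\mu(r-1)\big).$$
Wherever $u>1$, at least one of these two inequalities is strict. Since $\int pr=\int p=1$, integration gives $\|b\|_2^2\ge\tau^2$, with strict inequality unless $u=1$ almost everywhere.

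On the other hand, (B.1) and (B.3) give $\|b\|_2\le\tau$. Hence $u=1$ almost everywhere, $\|b\|_2=\tau=1$, and equality holds in (B.1). In particular $\|a\|_2=1$.

Now (A.7) gives $E_b\ge E$, and both functions integrate to one, so they agree almost everywhere. By Lemma A.3, $b$ is a shift of $a_0$, so $a$ is a signed shift. Weak convergence together with convergence of norms implies strong convergence. Since the subsequential limit was arbitrary, $a_0$ is recovered.

**The special cases.** If $L\le2E\,d\theta$ and $Q\le\ell$, then $L=\ell\,d\theta$ and the integrand of (2.4) is at least $\ell$. If $\ell\ge\sqrt{QE}$, then $\ell\geq Q$ and the integrand is at least $E$. In both cases (2.4) holds. ∎

## Appendix C. Proofs of Corollary 2.2 and Theorem 2.3

**Proof of Corollary 2.2.** Rescaling $t$ on each line gives
$$E(\theta)=\frac1{\pi(\gamma\cos^2\theta+\gamma^{-1}\sin^2\theta)}\in\Big[\frac1{\pi\gamma},\frac\gamma\pi\Big],\qquad Q=\alpha_kE .$$

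For the Euclidean norm, $L=d\theta/\pi$, so $Q\le\ell$ is equivalent to $\gamma\le1/\alpha_k$. In that case $\gamma\le2$, and hence $\ell\le2E$. Theorem 2.1 gives both conclusions.

For the $\ell^1$ norm, $L$ has density $\ell=(|\cos\theta|+|\sin\theta|)/4$. This is smallest at $\theta=\pi/2$, where $E$ is largest. So $Q\le\ell$ is equivalent to $\gamma\le\pi/(4\alpha_k)$. In that case $\gamma\le\pi/2$, and $2E\ge4/\pi^2>\sqrt2/4\ge\ell$. Theorem 2.1 applies again.

For a Gaussian, scale invariance and integration by parts give
$$\alpha_k=\sup_s\int_0^\infty2te^{-t^2}\sin^2(st)\,dt=\sup_s\ s\int_0^\infty e^{-t^2}\sin(2st)\,dt .$$
The last integral is Dawson's function $e^{-s^2}\int_0^se^{t^2}dt$.

It remains to make the competitor nonnegative when the Gaussian is above threshold. Take $h\in C_c$ satisfying (A.5), and let $\psi(z)=(1+|z|)^{-4}$. For small $c>0$, the function $h'=h-c\psi$ still satisfies (A.5). There is a constant $c'>0$ such that
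$$\int_{|z'|\le1}a_0(z')\,\psi(z-z')\,dz'\ge c'\psi(z),\qquad (|h|*a_0)(z)=o(\psi(z))\ \text{ as }|z|\to\infty.\tag{C.1}$$
Hence $h'*a_0\le0$ outside a disc. Inside that disc, $a_0$ is bounded below by a positive constant. So $a_0-\varepsilon h'*a_0\ge0$ for small $\varepsilon$, and Lemma A.2 applies. ∎

**Proof of Theorem 2.3(a).** Write $a_K$ for the truncated kernel, $D_K$ for its elliptical support, and $a_\infty$ for the untruncated kernel. The constant $\alpha_k$ is a supremum of uniformly bounded quadratic forms in $k$, so it is continuous in $L^2$. Recovery for $\gamma<\gamma_*$ thus follows from Corollary 2.2.

For $\gamma>\gamma_*$, take $h$ and $c$ as above for $a_\infty$, and put $h_K=h-c\psi\mathbf 1_{2D_K}$. Since $h_K\to h'$ in $L^1$ and $a_K\to a_\infty$ in $L^2$, the pair $(a_K,h_K)$ satisfies (A.5) for large $K$. Also, $h_K*a_K$ is then supported in $3D_K=W$.

For large $K$ we have $a_\infty\mathbf 1_{D_K}\le a_K\le2a_\infty$, the set $D_K$ contains the unit disc, and $2D_K$ contains the unit neighborhood of $\operatorname{supp}(h*a_K)$. So (C.1) shows that $h_K*a_K\le0$ outside a disc independent of $K$. For large $K$, the kernel $a_K$ is bounded below by a positive constant on this disc. The competitor in Lemma A.2 therefore lies in $\mathbb S_+(W)$. ∎

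**Proof of Theorem 2.3(b).** Choose $d>0$ so that the closed $2d$-neighborhood of $\operatorname{supp}k$ lies in $W$. Let
$$z_*=(0,d),\qquad \Delta=1-\langle k,k(\cdot-z_*)\rangle>0 .$$
Let $\psi$ be a continuous probability density that is positive exactly on $\{|z|<2d\}$. With the mollifier $\rho_\sigma$ of Section 3, now at a small fixed scale $\sigma$, put
$$h=\rho_\sigma-\rho_\sigma(\cdot-z_*)-\tfrac\Delta4\psi .$$
The first two terms have the same projection at $\theta=0$, so $\|h_0\|_1=\Delta/4$. As $\sigma\to0$,
$$\langle k,h*k\rangle\ge\tfrac34\Delta-o(1).$$

For small $\sigma$, the function $\rho_\sigma*k$ is supported in the closed $d$-neighborhood of $\operatorname{supp}k$. On this set $\psi*k$ is bounded below by a positive constant, and $\rho_\sigma*k\to k$ uniformly. We can therefore fix $\sigma$ so that
$$\langle k,h*k\rangle>\|h_0\|_1,\qquad h*k\le k,\qquad\operatorname{supp}(h*k)\subset W .$$

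Now set $h^\gamma(z)=\gamma h(z_1,\gamma z_2)$ for $\gamma\geq1$. A change of variables shows that $h^\gamma*a_0$ is at most $a_0$, is supported in $W$, and satisfies
$$\langle a_0,h^\gamma*a_0\rangle=\langle k,h*k\rangle .$$
Moreover, $\|h^\gamma_\theta\|_1=\|h_{\theta'}\|_1$, where $\theta'$ is the direction of $(\cos\theta,\gamma^{-1}\sin\theta)$. This tends to $\|h_0\|_1$ for every $\theta\ne\pi/2$. By dominated convergence, $h^\gamma$ satisfies (A.5) for large $\gamma$. Lemma A.2 gives a competitor in $\mathbb S_+(W)$. ∎

## Appendix D. Proof of Theorem 3.1

**Consistency of $\widehat L$.** We use Reshetnyak's continuity theorem [AFP00, Theorem 2.39]. It states that if finite vector measures converge weakly-$*$ and their Euclidean total variations converge, then the integrals of any continuous, positively $1$-homogeneous function of these measures converge. Its hypotheses hold for mollifications of a fixed finite measure.

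Fix a smooth $\pi$-periodic function $m$, and put
$$H(v)=m(\arg v)\,|v|_*,\qquad H_\lambda(v)=m(\arg v)\,(|v|_*-\lambda)_+ .$$
Then $H$ is Lipschitz, $|H-H_\lambda|\le C\lambda$, and $|H_\lambda(v)|\le C|v|^2/\lambda$.

Both $\rho_\sigma*a_0*X_R$ and $\rho_\sigma*X_R$ are supported in a neighborhood $\Omega$ of $R\Gamma$ of area $O(\sigma R)$. Outside $\Omega$ we have $Z=\rho_\sigma*e$, so this region contributes $O(\|e\|_2^2/\lambda)=o(R)$ to $\int H_\lambda(Z)$. Inside $\Omega$ we make three replacements:

- Replacing $H_\lambda$ by $H$ costs $O(\lambda\sigma R)$.
- Dropping $\rho_\sigma*e$ costs $O(\sqrt{\sigma R}\,\|e\|_2)$.
- Replacing $\rho_\sigma*a_0$ by $(\int a_0)\rho_\sigma$ costs $O(R/\sigma)$.

All three errors are $o(R)$ because $\sigma=\lambda^{-1/2}$. Since $\sigma/R\to0$, rescaling and Reshetnyak's theorem give
$$\frac1R\int H_\lambda(Z)=\Big(\int a_0\Big)\int H(\rho_{\sigma/R}*X_1)+o(1)\ \longrightarrow\ \Big(\int a_0\Big)V\int m\,dL .$$
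Dividing by the case $m=1$ shows that $\widehat L$ is eventually well defined and converges weakly to $L$.

**Passing to the limit.** The set $\mathcal A$ is compact by the Arzelà–Ascoli theorem. The projections of its members are uniformly Lipschitz with bounded support, so $\int t^2|\hat a(tn_\theta)|^2dt$ is uniformly bounded. It follows that $E_a(\theta)$ is jointly continuous in $(a,\theta)$. It is positive because $\hat a(0)>0$. Hence $\mathcal G$ converges uniformly on $\mathcal A$ to the positive continuous function
$$\mathcal G_L(a)=\exp\Big(\tfrac12\int\log E_a\,dL\Big).$$

Rescaling $x$ shows that $\varphi(a/\mathcal G(a))$ is the objective at $a$ with $\lambda$ replaced by $\lambda\mathcal G(a)$. This replacement preserves (2.2). By (A.1) and Lemma A.1, any limit point $a$ of the given sequence satisfies
$$\mathcal G_L(a)\,\Phi(a)\le\mathcal G_L(a_0).\tag{D.1}$$

**Identifying the limit.** Let $b$ be the multiple of $a$ with $\int b=\int a_0$, and let $u=N_\theta(b)$. By (D.1), $u$ is finite $L$-almost everywhere. By (A.7) and (2.3), $E_b\ge E/u^2$, strictly where $u>1$. Homogeneity and Jensen's inequality give
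$$\mathcal G_L(a)\Phi(a)=\mathcal G_L(b)\int u\,dL\ \ge\ \mathcal G_L(a_0)\,e^{-\int\log u\,dL}\int u\,dL\ \ge\ \mathcal G_L(a_0).$$
Equality holds by (D.1). So $u=1$ and $E_b=E$ for $L$-almost every $\theta$.

By Lemma A.3, the entire function $\hat a_0(\xi)-e^{-i\xi\cdot z_0}\hat b(\xi)$ vanishes on infinitely many lines through the origin. As in the classical uniqueness theorem for projections [SSW77], each homogeneous term of its Taylor series vanishes on these lines and is therefore zero. Thus $b$ is a shift of $a_0$. Since $a$ is a positive multiple of $b$ with unit norm, $a=b$. ∎

## Appendix E. Auxiliary Lemma

**Lemma E.1.** *For $r\in[\frac12,2]$ and $v\ge1$, let*
$$F(r,v)=\frac r{1+\min\{1,1/r\}(v^2-1)} .$$
*For every $\tau>0$ there is $\mu\in\mathbb R$ such that, for all such $r$ and $v$,*
$$G(r,v):=F(r,v)+2\tau^3v-3\tau^2\ \ge\ \mu(r-1).$$
*The inequality is strict if $r>1$ and $v>1$.*

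**Proof.** We first show that for $0<\kappa\le1$ and $v,v'\ge1$,
$$\frac{(1+\kappa)^2}{\kappa+v^2}+\frac\kappa{v'^2}\ \ge\ \frac{(1+2\kappa)^3}{(v+2\kappa v')^2},\tag{E.1}$$
with strict inequality if $v>1$.

Suppose $v\le v'$. The first term is at least $(1+\kappa)/v^2$, strictly so if $v>1$. Convexity of $t^{-2}$ then gives
$$\frac{1+\kappa}{v^2}+\frac\kappa{v'^2}\ge\frac{(1+2\kappa)^3}{((1+\kappa)v+\kappa v')^2}\ge\frac{(1+2\kappa)^3}{(v+2\kappa v')^2}.$$

Suppose instead that $s=v/v'=1+t$ with $t>0$. Since $\kappa+v^2\le v'^2(\kappa+s^2)$, it suffices to prove
$$\frac{(1+\kappa)^2}{\kappa+s^2}+\kappa>\frac{(1+2\kappa)^3}{(s+2\kappa)^2}.$$
After multiplication by $(\kappa+s^2)(s+2\kappa)^2$, the left side minus the right side equals
$$2\kappa(1-\kappa)(1+2\kappa)\,t^2+4\kappa(1+\kappa)\,t^3+\kappa\,t^4>0 .$$
This proves (E.1).

Let $v'$ minimize $G(\frac12,\cdot)$ on $[1,\infty)$, and set $\mu=-2G(\frac12,v')$. The left side of (E.1) is $F(1+\kappa,v)+2\kappa F(\frac12,v')$. With $X=v+2\kappa v'$, the arithmetic–geometric mean inequality gives
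$$G(1+\kappa,v)+2\kappa\,G(\tfrac12,v')\ge\frac{(1+2\kappa)^3}{X^2}+2\tau^3X-3(1+2\kappa)\tau^2\ge0 .$$
Hence $G(1+\kappa,v)\ge\mu\kappa$, strictly if $v>1$. This settles the case $r>1$.

For $r\in[\frac12,1]$, we have $F(r,v)=r/v^2$, so $G$ is affine in $r$. At the endpoints, $G(\frac12,v)\ge-\mu/2$ by the choice of $\mu$, and $G(1,v)\ge0$ by the arithmetic–geometric mean inequality. Interpolating gives $G(r,v)\ge\mu(r-1)$. ∎
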